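# The Price of Proper Learning: Optimal Dynamic Regret in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of bandit convex optimization in terms of the horizon $n$ and the comparator's path length $C_n$, up to factors polynomial in the dimension and $\log n$. With full information, Baby and Wang showed that proper learners attain the optimal rate for strongly convex losses. We show that this fails under bandit feedback. For smooth losses, an improper learner has optimal regret $\sqrt n\vee n^{3/5}C_n^{2/3-4/15}=\sqrt n\vee n^{3/5}C_n^{2/5}$. For a proper learner on a general convex body, the optimal regret is $\sqrt n\vee n^{5/8}C_n^{3/8}$. Both rates improve on the previous upper bound $n^{2/3}C_n^{1/3}$, and they hold with or without strong convexity. We also find the optimal exponents for every integer order of smoothness. For smooth strongly convex losses and $C_n\ge1$, we attain the rates in polynomial time.

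## 1 Introduction

In online convex optimization, a learner plays $x_t$ in round $t\in[n]$ and pays $f_t(x_t)$ for a convex loss $f_t$. When the environment drifts, it is natural to compare the learner with a moving sequence $u_1,\dots,u_n$ in a convex set $\mathcal D\subset\mathbb R^d$. The dynamic regret and the path length are

$$\mathrm{Reg}(u_{1:n})=\sum_{t=1}^n\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{TV}(u_{1:n})=\sum_{t=2}^n\|u_t-u_{t-1}\|,$$

with Euclidean norms throughout. A learner is *proper* if it always plays in $\mathcal D$.

Baby and Wang [1] obtained the optimal regret $\tilde O(n^{1/3}C_n^{2/3}\vee1)$ for curved losses against all comparators with $\mathrm{TV}\le C_n$, using an improper learner. They asked whether leaving $\mathcal D$ is necessary, and proved in [2] that it is not for strongly convex losses. Later work reached the same conclusion for exp-concave losses [3–6].

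These results require gradients. In pricing, dosing or system tuning, the learner often sees only the number $f_t(x_t)$. Properness matters especially here, because it restricts the experiments from which the learner can learn. In this bandit model the optimal rate has been open for both kinds of learner. For smooth strongly convex losses, the best bounds known to us are $n^{2/3}C_n^{1/3}$ from above and $n^{3/5}C_n^{2/5}$ from below [7].

We establish the following minimax rates. Each entry is to be read as its maximum with $\sqrt n$.

| Losses | Improper | Proper, worst-case $\mathcal D$, $d\ge3$ |
|---|---|---|
| Lipschitz ($k=1$) | $n^{2/3}C_n^{1/3}$ | $n^{2/3}C_n^{1/3}$ |
| Smooth ($k=2$) | $n^{3/5}C_n^{2/5}$ | $n^{5/8}C_n^{3/8}$ |
| Smooth of order $k\ge2$ | $n^{3/5}C_n^{2/5}$ | $n^{\frac{3k-1}{5k-2}}C_n^{\frac{2k-1}{5k-2}}$ |

Our contributions are as follows.

- For smooth strongly convex losses, we give polynomial-time algorithms attaining both columns when $C_n\ge1$ (Theorems 1 and 4).
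- We prove matching lower bounds (Theorem 5). Proper learning is polynomially harder already on the $2\times2$ positive semidefinite matrices of bounded trace, at every finite order $k\ge2$.
- We show that the rates are attainable for every $C_n$ without strong convexity. On polytopes and on bodies with a $C^2$ boundary, proper learners attain the improper rate (Theorem 6).

**Notes on scope.** Our learners are given the budget $C_n$. We do not optimize the polynomial dependence on $d$. The learners in Theorem 6 come from a minimax argument and are not efficient.

## 2 Related Work

**Dynamic regret with full information.** Path length bounds begin with Zinkevich [8]. The fast rates of [1, 2] were extended to proper exp-concave learning on general sets in [3–5], and the optimal dependence on $d$ was found in [6]. In Section 6 we borrow from [4] the idea of replacing a comparator by an unbiased random sequence that rarely switches.

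**Non-stationary bandit convex optimization.** Zhao et al. [9] obtained $n^{3/4}(1+C_n)^{1/2}$ without knowing $C_n$. Liu et al. [7] settled the rates in terms of switches and loss variation. For a known path length they obtained $n^{2/3}C_n^{1/3}$, together with an $n^{3/5}C_n^{2/5}$ lower bound under noisy evaluations. Our upper bound for $k=1$ and our improper lower bound for $k\ge2$ recover their exponents. Two-point feedback [9, 10] is a stronger model that permits faster rates.

**Static bandit convex optimization.** Our efficient learners use one-point gradient estimates [11] and exploration in Dikin ellipsoids [12, 13]. Cancelling a local-norm error with a barrier is an idea from Lee et al. [14]. Reducing bias through higher-order smoothness goes back to Polyak and Tsybakov [15]. Section 6 follows the information-theoretic method of [16, 17]. It needs an exploration lemma of the kind proved by Bubeck and Eldan [18] and sharpened by Lattimore [19]. We include a short proof of the version we use.

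**Chasing convex functions.** Our tracking rule is a smoothed form of Sellke's functional Steiner point [20]. It can also be viewed as Follow-the-Perturbed-Leader [21] run over paths.

## 3 A gentle start: Improper bandit games

Let $\mathbb B$ be the unit ball and $\mathcal D^+=\mathcal D+\mathbb B$. The protocol is:

- The adversary fixes $f_1,\dots,f_n$ in advance.
- In round $t$, a proper learner picks $x_t\in\mathcal D$, and an improper learner picks $x_t\in\mathcal D^+$.
- The learner pays and observes $f_t(x_t)$.

**Assumption A1.** $\mathcal D$ is compact and convex, with $\mathbb B\subseteq\mathcal D\subseteq R\mathbb B$. Any convex body has this form after translation and scaling.

**Assumption A2 (smoothness of order $k$).** Each $f_t:\mathcal D^+\to[0,1]$ is convex, and its derivatives of orders $0,\dots,k-1$ are $L$-Lipschitz.

**Assumption A3.** Each $f_t$ is $H$-strongly convex on $\mathcal D^+$.

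Throughout, $n\ge2$, $0\le C_n\le n$, and $k$ is a fixed positive integer. The notation $\tilde O$ hides polynomial factors in $d,L,R,\log n$. In Theorems 1 and 4 it also hides polynomial factors in $1/H$ and in the barrier parameter $\nu$. Running times assume that we can evaluate the derivatives of a $\nu$-self-concordant barrier $\Gamma$ for $\mathcal D$ (Appendix A).

Both efficient learners choose a *center* $z_t$, query near it, and form a gradient estimate $g_t$. The centers come from the following rule.

> **Path tracker.** Inputs: a convex set $\mathcal K\subseteq\mathcal D$, an accuracy $\epsilon\le1/2$, and a scale $\sigma\ge1/\epsilon$.
>
> Put $\lambda=2\sigma(d+\log n)$. Let $\theta\in\mathbb R^d$ have density proportional to $e^{-\|\theta\|/\sigma}$. In round $t$:
>
> 1. Define
> $$\Phi_t(\theta)=\min_{u_1,\dots,u_t\in\mathcal K}\ \sum_{s<t}\ell_s(u_s)+\lambda\,\mathrm{TV}(u_{1:t})+\langle\theta,u_t\rangle.\tag{1}$$
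> 2. Let $\bar z_t=\mathbb E_\theta\nabla\Phi_t(\theta)$, the average endpoint of the optimal path. Output $z_t\in\mathcal K$ with $\mathbb E\|z_t-\bar z_t\|\le\epsilon$.
> 3. Receive $g_t$ and set $\ell_t(x)=\langle g_t,x-z_t\rangle+\frac H2\|x-z_t\|^2$.

Appendix B implements Step 2 in polynomial time.

The improper learner runs the tracker with $\mathcal K=\mathcal D$ and $\sigma=d\epsilon^{-3/2}$. It draws $U_t$ uniformly from the unit sphere, plays $x_t=z_t+\sqrt\epsilon\,U_t$, and returns $g_t=d\,f_t(x_t)U_t/\sqrt\epsilon$.

**Theorem 1.** *Under A1–A3 with $k\ge2$, this learner satisfies, for every $u_{1:n}\in\mathcal D^n$,*
$$\mathbb E\,\mathrm{Reg}(u_{1:n})=\tilde O\big(n\epsilon+(1+\mathrm{TV}(u_{1:n}))\,\epsilon^{-3/2}\big).$$
*With $\epsilon=\frac12((C_n\vee1)/n)^{2/5}$, it runs in polynomial time and has regret $\tilde O(n^{3/5}(C_n\vee1)^{2/5})$ whenever $\mathrm{TV}(u_{1:n})\le C_n$.*

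**Remark (the role of improper play).** The same bound holds for the losses of the feasible centers $z_t$. The learner needs the points outside $\mathcal D$ only for information.

### 3.1 Key insight behind the proof of Theorem 1

The tracker pays a price linear in the comparator's movement. Its instability is controlled by the *first* moment of the spread of the perturbed endpoint.

**Lemma 2 (tracking lemma).** *Let $z_t\in\mathcal K$ and $\|g_t\|\le\sigma$ be arbitrary. There are maps $V_t:\mathbb R^d\to\mathcal K$, determined by $z_{1:t}$ and $g_{1:t-1}$, with $\|\mathbb E_\theta V_t-\bar z_t\|\le2HR^2/\sigma$, such that every $u_{1:n}\in\mathcal K^n$ satisfies*
$$\sum_t\Big(\langle g_t,z_t-u_t\rangle-\tfrac H2\|u_t-z_t\|^2\Big)\le\lambda\big(\mathrm{TV}(u_{1:n})+3R\big)+\sum_tS_t,$$
*where*
$$S_t=\langle g_t,z_t-\mathbb E_\theta V_t\rangle+\frac{2\|g_t\|}{\sigma}\mathbb E_\theta|\langle g_t,V_t-z_t\rangle|-\frac H2\mathbb E_\theta\|V_t-z_t\|^2.$$

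In both applications, estimates of root mean square norm $G$ allow $\sigma\approx G/\epsilon$. The regret is then about $n\epsilon+G(1+C_n)/\epsilon$. The task is therefore to make $G$ small while spending $\epsilon$ per round on exploration. The improper learner achieves $G\approx\epsilon^{-1/2}$.

## 4 Performance guarantees for proper learning with strongly convex losses

A proper learner cannot explore symmetrically across the boundary. It can instead make one-sided queries, which we call *probes*.

**Lemma 3 (probes).** *Let $k\ge2$. There is an explicit $B=\tilde O(1)$ with the following property. For $z\in\mathcal D$ and $r\in(0,1]$, one can sample a pair $(p,w)$ with $p\in\mathcal D$, $\|p-z\|\le2Rr$ and $\|w\|\le B$, such that every $f$ satisfying A2 obeys*
$$\big\|r^{-1}\mathbb E[f(p)w]-\nabla f(z)\big\|\le Br^{k-1}.$$

Given $\epsilon$, define the probe radius, the resolution and the probe probability by
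$$r=\epsilon^{1/(2k-1)},\qquad h=r^k,\qquad\gamma=\tfrac12r^{2k-2}.\tag{2}$$
They satisfy
$$\gamma r=\epsilon/2,\qquad r^{k-1}h=\epsilon,\qquad\gamma r^2=h^2/2,\qquad\epsilon\le h\le\sqrt\epsilon\le r^{k-1}.\tag{3}$$
We also write $\alpha_k=\frac{2k-1}{5k-2}$ and $M=2d+2B+(B+L)\nu$.

> **Proper learner.** Run the path tracker with $\mathcal K=(1-\epsilon)\mathcal D$ and $\sigma=M/(h\epsilon)$. In round $t$:
>
> 1. Diagonalize $\nabla^2\Gamma(z_t)=\sum_i\kappa_iv_iv_i^\top$. Set
> $$A=\sum_i\min\{\kappa_i^{-1/2},\sqrt\epsilon\}\,v_iv_i^\top,\qquad\Pi=\sum_{i:\,\kappa_i\le h^{-2}}v_iv_i^\top.$$
> 2. With probability $1-\gamma$, play $x_t=z_t+AU_t$ and set $\hat g_t=\frac d{1-\gamma}f_t(x_t)\,\Pi A^{-1}U_t$.
> 3. Otherwise draw a probe $(p,w)$ at $z_t$, play $x_t=p$, and set $\hat g_t=\frac1{\gamma r}f_t(x_t)\,(I-\Pi)w$.
> 4. Return $g_t=\hat g_t+(B+L)\epsilon\nabla\Gamma(z_t)$ to the tracker.

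**Theorem 4.** *Under A1–A3 with $k\ge2$, this learner is proper and satisfies, for every $u_{1:n}\in\mathcal D^n$,*
$$\mathbb E\,\mathrm{Reg}(u_{1:n})=\tilde O\Big(n\epsilon+\frac{1+\mathrm{TV}(u_{1:n})}{h\epsilon}\Big).$$
*With $\epsilon=\frac12((C_n\vee1)/n)^{\alpha_k}$, it runs in polynomial time and has regret $\tilde O(n^{1-\alpha_k}(C_n\vee1)^{\alpha_k})$ whenever $\mathrm{TV}(u_{1:n})\le C_n$. For $k=2$ this is $\tilde O(n^{5/8}(C_n\vee1)^{3/8})$.*

### 4.1 Road map for the proof of Theorem 4

Near the boundary, a Dikin ellipsoid can be as thin as $\epsilon$. Exploring only in this ellipsoid gives $G\approx1/\epsilon$ and the rate $n^{2/3}C_n^{1/3}$. Our learner uses it only in directions of width at least $h$, and uses probes in the others. This gives $G\approx1/h$.

The probes have bias $r^{k-1}$, which is much larger than $\epsilon$. However, the bias acts only in thin directions. Its effect is therefore about $r^{k-1}h=\epsilon$ times the comparator's distance in the local norm. The correction in Step 4 cancels this effect, even for distant comparators.

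Finally, every distribution on $\mathcal D$ with mean $z$ has first moment $O(\nu)$ in the local norm at $z$. This is why the first-moment form of Lemma 2 is useful. The details are in Appendix C.

## 5 Lower bounds

For $d\ge3$, let
$$\mathcal C=\big\{x:\ x[1]^2\le x[2]x[3],\ \ x[2],x[3]\ge0,\ \ x[2]+x[3]\le8,\ \ |x[i]|\le1\text{ for }i>3\big\}.$$
For $d=3$ these are the positive semidefinite $2\times2$ matrices of trace at most 8. The set contains the unit ball around $(0,3,3,0,\dots,0)$, so a translate satisfies A1.

**Theorem 5.** *Fix $k$, $L>0$ and $\mathcal D$. In each case below there are $c,H>0$ such that, for all $n$ and $C_n$, every learner of the stated kind has*
$$\mathbb E\,\mathrm{Reg}(u_{1:n})\ge c\,\big(\sqrt n\vee n^{1-\alpha}C_n^\alpha\big)$$
*for some losses satisfying A2–A3 and some $u_{1:n}\in\mathcal D^n$ with $\mathrm{TV}(u_{1:n})\le C_n$.*

1. *Proper learners, $\mathcal D=\mathcal C$ and $k\ge2$, with $\alpha=\alpha_k$.*
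2. *All learners, any $\mathcal D$ satisfying A1 and $k\ge2$, with $\alpha=2/5$.*
3. *All learners, any $\mathcal D$ satisfying A1 and $k=1$, with $\alpha=1/3$.*

### 5.1 Road map for the proof of Theorem 5

In case 1, we place the minimizer on the boundary of the cone at distance $r$ from the apex. We then tilt the loss by $\pm r^{k-1}x[1]$ in a region of radius $O(r)$. The boundary has curvature of order $1/r$ there. A comparator therefore gains about $\epsilon$ per round by moving only a distance of about $h$.

The cone constraint makes every informative feasible query expensive. Learning the sign costs regret of order $1/\epsilon$. Redrawing the sign about every $\epsilon^{-2}$ rounds forces regret $n\epsilon$ with path length $n\epsilon^2h$. The details are in Appendix D.

## 6 Performance guarantees for general convex losses

We now drop strong convexity and cover all path lengths.

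**Theorem 6.** *Assume A1–A2. In each case below there is a learner with*
$$\mathbb E\,\mathrm{Reg}(u_{1:n})=\tilde O\big(\sqrt n\vee n^{1-\alpha}C_n^\alpha\big)$$
*for all loss sequences and all $u_{1:n}\in\mathcal D^n$ with $\mathrm{TV}(u_{1:n})\le C_n$.*

1. *A proper learner for any $\mathcal D$ and $k\ge1$, with $\alpha=\alpha_k$.*
2. *An improper learner for any $\mathcal D$ and $k\ge2$, with $\alpha=2/5$.*
3. *A proper learner for $k\ge2$, with $\alpha=2/5$, if $\mathcal D$ is a polytope or has a $C^2$ boundary. Here the hidden constant may depend on $\mathcal D$.*

Since $\alpha_1=1/3$, Theorems 5 and 6 together prove every entry of the table in Section 1.

### 6.1 Road map for the proof of Theorem 6

By minimax duality, we may assume that the losses and the comparator are drawn from a known prior. We round the comparator without bias to a grid of width $h$. The rounded path has entropy $\tilde O(1+C_n/h)$, and we charge regret to the information gained about it.

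The rounded points may leave $\mathcal D$, and projecting them back would cost $h$ per round. We avoid this with a second, independent rounding. The posterior mean of the comparator given this second copy is feasible. It differs from the first copy by a vector of mean zero and length $\tilde O(h)$.

Convexity then reduces the remaining first-order error to the uncertainty in the gradient at one known point. Probes measure that gradient. The details are in Appendix E.

## 7 Conclusion and future work

We determined the path-length exponents of bandit convex optimization for proper and improper learners at every integer order of smoothness. For smooth losses they differ, in contrast to the full-information results of [2].

We have not addressed adaptation to an unknown $C_n$, for which recent work on switching regret [22] may be useful. Other directions are the optimal dependence on $d$, and efficient algorithms without strong convexity or for $C_n<1$.

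## A Preliminaries

**Barriers.** Every convex body has a $\nu$-self-concordant barrier with $1\le\nu=O(d)$. Write $\|v\|_z^2=v^\top\nabla^2\Gamma(z)v$. For interior points $y,z$, any $u\in\mathcal D$ and any $v$, the following facts hold [23, Chapter 4]:

- If $\|v\|_z\le1$, then $z+v\in\mathcal D$.
- $\langle\nabla\Gamma(z),u-z\rangle\le\nu$ and $|\langle\nabla\Gamma(z),v\rangle|\le\sqrt\nu\,\|v\|_z$.
- $\langle\nabla\Gamma(y)-\nabla\Gamma(z),y-z\rangle\ge\|y-z\|_z^2/(1+\|y-z\|_z)$.

Take $y=(z+u)/2$. The third fact gives $\langle\nabla\Gamma(y)-\nabla\Gamma(z),u-z\rangle\ge\|u-z\|_z-2$. The second gives $\langle\nabla\Gamma(y),u-z\rangle\le2\nu$. Hence
$$\|u-z\|_z\le2\nu+2+\langle\nabla\Gamma(z),z-u\rangle.\tag{4}$$
If $z\in(1-\epsilon)\mathcal D$, then $z+\epsilon\mathbb B\subseteq\mathcal D$, so the second fact also gives $\|\nabla\Gamma(z)\|\le\nu/\epsilon$.

**Smoothing.** Let $f$ satisfy A2–A3 with $k\ge2$, and let $A$ be symmetric with $0\prec A\preceq\sqrt\epsilon I$. Let $W$ and $U$ be uniform on the unit ball and the unit sphere. Define $\tilde f(x)=\mathbb Ef(x+AW)$ on $\mathcal D$. The one-point identity [11, 13] and smoothness give
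$$\nabla\tilde f(z)=d\,\mathbb E[f(z+AU)A^{-1}U],\quad\|\nabla\tilde f(z)-\nabla f(z)\|\le L\sqrt\epsilon,\quad\mathbb Ef(z+AU)\le f(z)+\tfrac{L\epsilon}2.\tag{5}$$
The function $\tilde f$ is $L$-Lipschitz and $H$-strongly convex, and $f\le\tilde f\le f+L\epsilon/2$. So for $z,u\in\mathcal D$,
$$f(z)-f(u)\le\langle\nabla\tilde f(z),z-u\rangle-\tfrac H2\|u-z\|^2+\tfrac{L\epsilon}2.\tag{6}$$

**The perturbation.** The variable $\|\theta\|/\sigma$ has the Gamma$(d,1)$ law. Thus $\mathbb E\|\theta\|=\sigma d$, $\mathbb E\|\theta\|^2=\sigma^2d(d+1)$ and $\mathbb Ee^{\|\theta\|/(2\sigma)}=2^d$. Since $x_+\le2\sigma e^{x/(2\sigma)}$,
$$\mathbb E(\|\theta\|-\lambda)_+\le2\sigma/n.\tag{7}$$
For Lipschitz $\Phi$, integration by parts gives
$$\mathbb E\nabla\Phi(\theta)=\mathbb E\Big[\Phi(\theta)\frac{\theta}{\sigma\|\theta\|}\Big].\tag{8}$$

## B Proofs for Section 3

**Proof of Lemma 2.** Put $q_t(x)=\frac H2\|x-z_t\|^2$. Let $\Psi_t(\theta)$ be the value of (1) after adding $q_t(u_t)$ to the objective, and let $V_t(\theta)$ be the optimal endpoint. The endpoint is unique by strong convexity, so $\nabla\Psi_t=V_t$. Since $0\le\Psi_t-\Phi_t\le2HR^2$, identity (8) gives $\|\mathbb E_\theta V_t-\bar z_t\|\le2HR^2/\sigma$.

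We bound the growth of $\mathbb E_\theta\Phi_t$ in three steps. Evaluating (1) on an optimal path for $\Psi_t$ shows that
$$\Psi_t(\theta)\ge\Phi_t(\theta)+q_t(V_t(\theta)).\tag{9}$$

Next, $\lambda\|u_{t+1}-u_t\|+\langle\theta,u_{t+1}-u_t\rangle\ge-2R(\|\theta\|-\lambda)_+$. Using this in the definition of $\Phi_{t+1}$ gives
$$\Phi_{t+1}(\theta)\ge\Psi_t(\theta+g_t)-\langle g_t,z_t\rangle-2R(\|\theta\|-\lambda)_+.\tag{10}$$

Finally, for $s\in[0,1]$, the ratio of the densities of $\theta+sg_t$ and $\theta$ differs from 1 by at most $e^{\|g_t\|/\sigma}-1\le2\|g_t\|/\sigma$. Hence
$$\begin{aligned}\mathbb E_\theta[\Psi_t(\theta+g_t)-\Psi_t(\theta)]-\langle g_t,z_t\rangle&=\int_0^1\mathbb E_\theta\langle g_t,V_t(\theta+sg_t)-z_t\rangle\,ds\\&\ge\langle g_t,\mathbb E_\theta V_t-z_t\rangle-\frac{2\|g_t\|}\sigma\mathbb E_\theta|\langle g_t,V_t-z_t\rangle|.\end{aligned}$$
Together with (7), (9) and (10), this gives
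$$\mathbb E_\theta\Phi_{t+1}-\mathbb E_\theta\Phi_t\ge-S_t-4R\sigma/n.$$

At the start, $\mathbb E_\theta\Phi_1\ge-R\sigma d$. At the end, the path $(u_1,\dots,u_n,u_n)$ and $\mathbb E\theta=0$ give $\mathbb E_\theta\Phi_{n+1}\le\sum_t\ell_t(u_t)+\lambda\mathrm{TV}(u_{1:n})$. Summing over $t$ and using $\sigma(d+4)\le3\lambda$ proves the lemma. ∎

**Implementation of the tracker.** By (8), $\bar z_t$ is the mean of $(\Phi_t(\theta)-\Phi_t(0))\,\theta/(\sigma\|\theta\|)$. Since $\Phi_t$ is $R$-Lipschitz, this vector has second moment at most $R^2d(d+1)$. An average of $\lceil9R^2d(d+1)/\epsilon^2\rceil$ samples therefore has expected error at most $\epsilon/3$.

Each value of $\Phi_t$ is a convex program in $td$ variables, which an interior-point method solves to accuracy $\epsilon/6$ in polynomial time. This adds at most $\epsilon/3$ to the error. We output a point of $\mathcal K$ within $\epsilon/3$ of the projection of the average onto $\mathcal K$. Since $\bar z_t\in\mathcal K$, this meets the requirement of Step 2.

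Write $\rho_t=\|z_t-\mathbb E_\theta V_t\|$. Because $\sigma\ge1/\epsilon$ and $H\le L$,
$$\mathbb E\rho_t\le\epsilon+2HR^2/\sigma=\tilde O(\epsilon).\tag{11}$$
In the rest of this appendix and in Appendix C, $\mathbb E_t$ conditions on everything up to and including the choice of $z_t$. The map $V_t$ is fixed under this conditioning.

**Proof of Theorem 1.** Smooth $f_t$ with $A=\sqrt\epsilon I$. Then $\mathbb E_tg_t=\nabla\tilde f_t(z_t)$ and $\|g_t\|\le d/\sqrt\epsilon\le\sigma$. Therefore
$$\mathbb E_tS_t\le L\rho_t+\mathbb E_\theta\Big[2d\sqrt\epsilon\,\|V_t-z_t\|-\tfrac H2\|V_t-z_t\|^2\Big]\le L\rho_t+\frac{2d^2\epsilon}H.$$
By (6), (11) and Lemma 2,
$$\mathbb E\sum_t\big(f_t(z_t)-f_t(u_t)\big)\le\lambda\big(\mathrm{TV}(u_{1:n})+3R\big)+\tilde O(n\epsilon).$$
By (5), playing $x_t$ in place of $z_t$ adds at most $Ln\epsilon/2$. Finally, $\lambda=\tilde O(\epsilon^{-3/2})$. ∎

## C Proofs for Section 4

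**Proof of Lemma 3.** Lagrange interpolation gives weights $c_0,\dots,c_{k-1}$ such that $\sum_jc_jQ(\frac j{k-1})=Q'(0)$ for every polynomial $Q$ of degree less than $k$. Draw $i\in[d]$, $\varsigma\in\{\pm1\}$ and $j\in\{0,\dots,k-1\}$ independently and uniformly. Set
$$p=z+\frac{jr}{k-1}(\varsigma e_i-z),\qquad w=dk\,\varsigma c_je_i.$$
Since $\varsigma e_i\in\mathcal D$, we have $p\in\mathcal D$ and $\|p-z\|\le2Rr$.

Fix $i$ and $\varsigma$, and write $p_j$ for the corresponding points. Taylor's theorem along the segment gives
$$\Big|\sum_jc_jf(p_j)-r\langle\nabla f(z),\varsigma e_i-z\rangle\Big|\le L(2Rr)^k\sum_j|c_j|.$$
The $i$th coordinate of $r^{-1}\mathbb E[f(p)w]$ is the difference of these sums for $\varsigma=1$ and $\varsigma=-1$, divided by $2r$. The terms $\langle\nabla f(z),z\rangle$ cancel, leaving $\partial_if(z)$ up to an error of at most $L(2R)^kr^{k-1}\sum_j|c_j|$. So we may take $B=(dk+\sqrt d\,L(2R)^k)\sum_j|c_j|$. ∎

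**Proof of Theorem 4.** We have $\|AU_t\|_{z_t}\le1$, and probes lie in $\mathcal D$, so the learner is proper. Replacing $u_t$ by $(1-\epsilon)u_t$ costs at most $LRn\epsilon$ and does not increase the path length. We may thus assume $u_t\in\mathcal K$. Fix a round and omit its index.

*Step 1: size of the estimate.* The definitions of $A$ and $\Pi$ give, for all $v$,
$$\|\Pi A^{-1}\|\le\frac1h,\qquad\|A^{-1}v\|\le\|v\|_z+\frac{\|v\|}{\sqrt\epsilon},\qquad\|(I-\Pi)v\|\le h\|v\|_z.\tag{12}$$
The ellipsoid estimate has norm at most $2d/h$. The probe estimate has norm at most $B/(\gamma r)=2B/\epsilon$, and it contributes at most $B^2/(\gamma r^2)=2B^2/h^2$ to the second moment. The barrier correction has norm at most $(B+L)\nu$. Hence $\|g\|\le M/\epsilon\le\sigma$, and Lemma 2 applies.

Minkowski's inequality, (12) and the bound $|\langle\nabla\Gamma(z),v\rangle|\le\sqrt\nu\|v\|_z$ also give
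$$\big(\mathbb E_t\|g\|^2\big)^{1/2}\le\frac Mh,\qquad\big(\mathbb E_t\langle g,v\rangle^2\big)^{1/2}\le M\Big(\|v\|_z+\frac{\|v\|}{\sqrt\epsilon}\Big).\tag{13}$$

*Step 2: cancelling the bias.* By (3), (5) and Lemma 3,
$$\mathbb E_t\hat g=\nabla\tilde f(z)+(I-\Pi)b,\qquad\|b\|\le Br^{k-1}+L\sqrt\epsilon\le(B+L)r^{k-1}.$$
By (12), (3) and (4),
$$\langle b,(I-\Pi)(u-z)\rangle\le(B+L)\epsilon\|u-z\|_z\le(B+L)\epsilon\big(2\nu+2+\langle\nabla\Gamma(z),z-u\rangle\big).$$
The last inner product is exactly the one supplied by the barrier correction. Thus
$$\langle\nabla\tilde f(z),z-u\rangle\le\langle\mathbb E_tg,z-u\rangle+\tilde O(\epsilon).$$
By (5) and (3), the expected cost of playing $x$ in place of $z$ is at most $L\epsilon/2+2LR\gamma r=\tilde O(\epsilon)$. Combining these bounds with (6),
$$\mathbb E_tf(x)-f(u)\le\mathbb E_t\langle g,z-u\rangle-\tfrac H2\|u-z\|^2+\tilde O(\epsilon).\tag{14}$$

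*Step 3: stability.* Apply (4) to the point $V(\theta)$ and average over $\theta$. This gives
$$\mathbb E_\theta\|V-z\|_z\le2\nu+2+\nu\rho/\epsilon.$$
Step 2 shows that $\|\mathbb E_tg\|=\tilde O(1)$. By Cauchy–Schwarz, (13) and the choice of $\sigma$,
$$\begin{aligned}\mathbb E_tS&\le\|\mathbb E_tg\|\,\rho+2M\epsilon\,\mathbb E_\theta\|V-z\|_z+\mathbb E_\theta\Big[2M\sqrt\epsilon\,\|V-z\|-\tfrac H2\|V-z\|^2\Big]\\&\le\tilde O(\rho+\epsilon)+2M^2\epsilon/H.\end{aligned}$$
By (11), $\mathbb ES_t\le\tilde O(\epsilon)$.

Sum (14) over $t$ and apply Lemma 2 with $\lambda=\tilde O(1/(h\epsilon))$. This proves the first bound. The tuned bound follows from $\epsilon^2h=\epsilon^{1/\alpha_k}$. ∎

## D Proofs for Section 5

Let $\mathcal Q$ be the set in which the learner plays, either $\mathcal D$ or $\mathcal D^+$.

**Lemma 7 (costly information).** *Let $c_0,\eta\in(0,1]$ and $0<\epsilon\le c_0/88$. Suppose that functions $f_0,\psi$ and points $u_\pm\in\mathcal D$ satisfy:*

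- *$f_0\ge0$ and $\psi^2\le\epsilon(f_0+\epsilon)$ on $\mathcal Q$;*
- *$(f_0\mp\psi)(u_\pm)\le-c_0\epsilon$.*

*Put $m_0=(c_0/88)^2\epsilon^{-2}$. Then every learner has expected regret at least $\eta c_0n\epsilon/2$ for some losses of the form $\frac12+\eta(f_0\pm\psi)+\zeta_t$, with constants $|\zeta_t|\le\frac14$. The comparator has path length at most $2n\|u_+-u_-\|/m_0$, and it is constant if $n\le m_0$.*

*Proof.* Split time into blocks of length $\lfloor m_0\rfloor$, with the last one possibly shorter. In each block draw an independent uniform sign $\varsigma$. Use the comparator $u_\varsigma$ and the losses
$$f_t=\tfrac12+\eta(f_0-\varsigma\psi)+\zeta_t.$$
The $\zeta_t$ are independent, with density $\varphi(s)=4\cos^2(2\pi s)$ on $[-\frac14,\frac14]$. The path length claims hold for every realization, and the $\zeta_t$ cancel in the regret. Since $\int((\sqrt\varphi)')^2=4\pi^2$,
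$$\int\sqrt{\varphi(s)\varphi(s-a)}\,ds\ge1-2\pi^2a^2.\tag{15}$$

Consider a block of length $m\le m_0$. Condition on the earlier blocks and on the learner's random seed. Let $E$ be the event that $\sum f_0(x_t)\le2\epsilon m$ over the block, and let $X=\mathbf 1_E\sum\psi(x_t)$. The hypothesis implies $|\psi|\le\epsilon+f_0/2$ on $\mathcal Q$. Therefore
$$|X|\le2\epsilon m,\qquad\sum(f_0-\varsigma\psi)(x_t)\ge-\varsigma X.$$
For the second inequality outside $E$, the sum is at least $\sum(f_0(x_t)/2-\epsilon)>0$.

Stop the transcript just before the first query that would make the running sum of $f_0$ exceed $2\epsilon m$. Then $X$ is a function of the stopped transcript. Along every stopped transcript, $\sum\psi(x_t)^2\le3\epsilon^2m$.

By (15), one observation has conditional Hellinger affinity at least $1-80\psi(x_t)^2$ under the two signs. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the two stopped laws have affinity at least $1-240\epsilon^2m$. Their total variation distance is thus at most $\sqrt{480\epsilon^2m}\le22\epsilon\sqrt m\le c_0/4$.

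It follows that $\mathbb E[\varsigma X]\le c_0\epsilon m/2$. The comparator's sum of $f_0-\varsigma\psi$ is at most $-c_0\epsilon m$. So the block contributes expected regret at least $\eta c_0\epsilon m/2$. Sum over the blocks and fix a realization of the losses that attains at least the average. ∎

**Proof of Theorem 5.** We give three families satisfying Lemma 7 for all small $\epsilon$. In each, $f_0\pm\psi$ is 1-strongly convex on $\mathcal D^+$. Its values and the Lipschitz constants in A2 are bounded uniformly in $\epsilon$. A small constant $\eta$ therefore ensures A2, and A3 holds with $H=\eta$.

*Case 1.* Let $r=\epsilon^{1/(2k-1)}$. Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $2\mathbb B$ and vanishes outside $3\mathbb B$. Set
$$f_0(x)=x[3]+\|x-re_2\|^2,\qquad\psi(x)=c_1r^{k-1}x[1]\,\chi(x/r).$$
The $j$th derivative of $\psi$ has norm $O(c_1r^{k-j})$. Choose a constant $c_1\le1/2$ so that these norms are at most 1 for all $j\le k$. Since $k\ge2$, the functions $f_0\pm\psi$ are then 1-strongly convex.

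On $\mathcal C$ we have $f_0\ge x[3]\ge0$. Wherever $\psi\ne0$ we also have $x[2]\le3r$, so the cone constraint gives
$$\psi(x)^2\le c_1^2r^{2k-2}x[2]x[3]\le3c_1^2\epsilon\,x[3]\le\epsilon f_0(x).$$
Take $b=c_1r^k/6$ and $u_\pm=(\pm b,r,b^2/r,0,\dots,0)\in\mathcal C$. Then $\chi(u_\pm/r)=1$, and
$$(f_0\mp\psi)(u_\pm)\le3b^2/r-c_1r^{k-1}b=-c_1^2\epsilon/12.$$
The separation is $\|u_+-u_-\|\le r^k$.

*Case 2.* Take $f_0(x)=\|x\|^2$, $\psi(x)=\sqrt\epsilon\,x[1]$ and $u_\pm=\pm\sqrt\epsilon\,e_1/2$. Then $\psi^2\le\epsilon f_0$ everywhere and $(f_0\mp\psi)(u_\pm)=-\epsilon/4$. The separation is $\sqrt\epsilon$.

*Case 3.* Take $f_0(x)=\|x\|^2+(|x[1]|-\epsilon)_+$, and let $\psi(x)$ be $x[1]$ clipped to $[-\epsilon,\epsilon]$. Then $\psi^2\le\epsilon^2$ and
$$(f_0\mp\psi)(x)=\|x\|^2+|x[1]\mp\epsilon|-\epsilon.$$
At $u_\pm=\pm\epsilon e_1$ this is at most $-\epsilon/2$. The separation is $2\epsilon$.

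In each case, the path length in Lemma 7 is $O(n\epsilon^{1/\alpha})$. For a small constant $c'$, the choice $\epsilon=c'(C_n/n)^\alpha$ respects the budget when $C_n>0$ and gives regret $\Omega(n^{1-\alpha}C_n^\alpha)$. The choice $\epsilon=c'/\sqrt n$ uses a constant comparator and gives $\Omega(\sqrt n)$. ∎

## E Proofs for Section 6

### E.1 Exploring a convex function

**Lemma 8 (exploration; cf. [18, 19]).** *Let $\mathcal Q\subset\mathbb R^d$ be a convex body, let $\bar f:\mathcal Q\to[0,1]$ be continuous and convex, and let $\epsilon\in(0,1]$. There is a distribution $\pi_0$ on $\mathcal Q$ with $\int\bar f\,d\pi_0\le\min\bar f+\epsilon$ such that every continuous convex $F:\mathcal Q\to[0,1]$ satisfies*
$$\min\bar f-\min F\le\epsilon+\frac\Lambda\epsilon\int(F-\bar f)^2\,d\pi_0,\qquad\Lambda=O\big(d^{14}\log(2/\epsilon)\big).$$

*Proof.* Translate the domain and subtract a constant from both functions so that $\min\bar f=\bar f(0)=0$. Put $\Delta=F-\bar f$, $a=1/(d(d+1))$ and $\mu=a/(16d)$. For a level $\delta>0$, define
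$$\tau=\mu\delta,\qquad S=\{x\in\mathcal Q:\bar f(x)\le\tau\},\qquad S_\delta^+=\mathcal Q\cap\big(S+a(S-S)\big).$$
The set $S$ is a convex body. Its centroid $c$ satisfies the classical inclusion $-(S-c)\subseteq d(S-c)$. Hence $\mathrm{vol}\,S_\delta^+\le(1+1/d)^d\,\mathrm{vol}\,S\le3\,\mathrm{vol}\,S$.

We first show that if $F(x^*)\le-\delta$ for some $x^*\in\mathcal Q$, then $\phi=\Delta^2/(\delta+\bar f)$ satisfies
$$\frac1{\mathrm{vol}\,S_\delta^+}\int_{S_\delta^+}\phi\ \ge\ \frac{a\mu^4\delta}{108}.\tag{16}$$

Let $\|\cdot\|_S$ be the norm with unit ball $S-S$. Set $s=a/(1+\|x^*\|_S)$ and $Tx=(1-s)x+sx^*$. For $x\in S$ we have $\|Tx-x\|_S\le a$, so $T(S)\subseteq S_\delta^+$. The Jacobian of $T$ is $(1-s)^d\ge1/2$. Convexity gives $F(Tx)\le\tau+|\Delta(x)|-s\delta$ on $S$, and so
$$|\Delta(x)|+|\Delta(Tx)|\ge y(x):=\bar f(Tx)+s\delta-\tau.\tag{17}$$
We claim that $G=\{x\in S:y(x)\ge\mu\tau\}$ has volume at least $\frac a2\mathrm{vol}\,S$.

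*If $s\ge2\mu$,* then $y\ge\tau$ on $S$, so $G=S$.

*If $s<2\mu$,* put $v=sx^*$ and $S'=(1+\mu)S$. Then $\|v\|_S=a-s\ge7a/8$. By convexity, $\bar f>(1+\mu)\tau$ on $\mathcal Q\setminus S'$. Thus every $x\in S$ with $Tx\notin S'$ belongs to $G$.

Every chord of $S'$ parallel to $v$ has length at most $(1+\mu)\|v\|/\|v\|_S$. Integrating over these chords,
$$\mathrm{vol}\big(S'\cap(S'+v)\big)\le\Big(1-\frac{\|v\|_S}{1+\mu}\Big)(1+\mu)^d\,\mathrm{vol}\,S\le\Big(1-\frac{3a}4\Big)\mathrm{vol}\,S,$$
where we used $(1+\mu)^d\le1+a/8$. On the other hand, $T(S)\subseteq S'+v$ and $\mathrm{vol}\,T(S)\ge(1-a/8)\mathrm{vol}\,S$. Hence $\mathrm{vol}\,G\ge\mathrm{vol}(T(S)\setminus S')\ge\frac a2\mathrm{vol}\,S$, as claimed.

For $x\in G$, both $\bar f(x)$ and $\bar f(Tx)$ are at most $\delta+y(x)$. By (17),
$$\phi(x)+\phi(Tx)\ge\frac{y(x)^2}{2(2\delta+y(x))}\ge\frac{\mu^4\delta}6.$$
The integral of the left side over $G$ is at most $3\int_{S_\delta^+}\phi$. This proves (16).

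To define $\pi_0$, let $J=\lfloor\log_2(1/\epsilon)\rfloor+1$. Draw $\delta$ uniformly from $\{2^j\epsilon:0\le j<J\}$, and then draw $x$ uniformly from $S_\delta^+$. Output $x$ with probability $\epsilon/(\epsilon+\bar f(x))$, and output 0 otherwise. Then $\int\bar f\,d\pi_0\le\epsilon$.

If $-\min F\le\epsilon$, there is nothing more to prove. Otherwise some level satisfies $\delta\le-\min F<2\delta$, and (16) gives $\int\Delta^2d\pi_0\ge\epsilon a\mu^4\delta/(108J)$. The lemma follows with $\Lambda=216J/(a\mu^4)$. ∎

### E.2 Rounding the comparator

Draw $\omega$ uniformly from $[0,1)^d$, once for all rounds. Set $y_t=h\lfloor u_t/h+\omega\rfloor$, with the floor taken coordinatewise.

**Lemma 9 (rounding).** *Let $u_{1:n}\in\mathcal D^n$ be random and independent of $\omega$, with $\mathrm{TV}(u_{1:n})\le C_n$. Let $1/n\le h\le1$. Then $\mathbb E[y_t\mid u_{1:n}]=u_t$ and $\|y_t-u_t\|\le h\sqrt d$. The entropy of $y_{1:n}$ is $\tilde O(1+C_n/h)$.*

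*Proof.* The first two claims hold coordinate by coordinate. Each $y_t$ takes at most $N=(2R/h+3)^d$ values. Also,
$$p_t:=\Pr(y_t\ne y_{t-1})\le\sqrt d\,\mathbb E\|u_t-u_{t-1}\|/h.$$
The binary entropy of $p_t$ is at most $p_t\log n+\log\frac n{n-1}$. So the entropy of $y_t$ given $y_{t-1}$ is at most $p_t\log(nN)+\log\frac n{n-1}$. Summing over $t$ and adding $\log N$ for $y_1$ proves the claim. ∎

### E.3 Proof of Theorem 6

Take $\epsilon=n^{-1/2}\vee(C_n/n)^\alpha$. In case 1, let $r,h,\gamma$ be as in (2). In cases 2 and 3, let $h=1/\lceil\epsilon^{-1/2}\rceil$. In all cases $\epsilon^2h$ is of order $\epsilon^{1/\alpha}$, so it suffices to prove the regret bound
$$\tilde O\Big(n\epsilon+\frac{1+C_n/h}\epsilon\Big).\tag{18}$$
We may assume $2h\sqrt d\le1$. Otherwise $\epsilon\ge h^2>1/(4d)$, and the trivial bound $n$ implies (18).

**Reduction to a prior.** Restrict the learner to a finite $\epsilon$-net of its query set $\mathcal Q$. Let it replace each observation $f_t(x_t)$ by a Bernoulli bit with that mean. There are finitely many deterministic policies based on these bits, and the payoffs are bounded. By the minimax theorem, it suffices to achieve (18) in expectation under each known, finitely supported prior on admissible pairs $(f_{1:n},u_{1:n})$.

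Fix such a prior. In each case we define a finite-valued variable $\xi$ of entropy $\tilde O(1+C_n/h)$ by rounding $u_{1:n}$ with independent randomness. Given $(f_{1:n},u_{1:n})$, this randomness is independent of the learner's history.

Now let $\mathbb E_t$ condition on the actions and bits before round $t$, and put
$$\bar f=\mathbb E_tf_t,\qquad F=\mathbb E_t[f_t\mid\xi],\qquad\Delta=F-\bar f.$$
Both $\bar f$ and $F$ satisfy A2. All minima below are over $\mathcal Q$. We will find a distribution $\pi$ on $\mathcal Q$, determined by the history, such that
$$\int\bar f\,d\pi-\mathbb E_tf_t(u_t)\le\tilde O\Big(\epsilon+\frac1\epsilon\,\mathbb E_t\int\Delta^2d\pi\Big).\tag{19}$$

This is enough. Moving each query to the net changes $\bar f$ by at most $L\epsilon$ and $\Delta$ by at most $2L\epsilon$, so it preserves the form of (19). When $x_t$ is drawn from the resulting distribution, the left side of (19) is the conditional regret of round $t$.

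By Pinsker's inequality, the conditional mutual information between $\xi$ and that round's action and bit is at least $2\,\mathbb E_t\int\Delta^2d\pi$. By the chain rule, the expected sum of these informations is at most the entropy of $\xi$. Summing (19) then gives (18).

**Case 1, $k\ge2$.** Let $\xi=(y_{1:n},y'_{1:n})$ consist of two independent roundings from Lemma 9. Define
$$v=\mathbb E_t[u_t\mid y_t']\in\mathcal D,\qquad Z=y_t-v.$$
Then $\mathbb E_tZ=0$. Both $\|v-y_t'\|$ and $\|y_t-y_t'\|$ are at most $h\sqrt d$, so $\|Z\|\le2h\sqrt d\le1$.

Given the losses, the comparator, $y'_{1:n}$ and the history, the mean of $y_t$ is $u_t$. Moreover, $v$ and $Z$ are functions of $\xi$ and the history. Convexity therefore gives
$$\mathbb E_tf_t(u_t)\ge\mathbb E_t\big[f_t(v)+\langle\nabla f_t(v),u_t-v\rangle\big]=\mathbb E_t\big[F(v)+\langle\nabla F(v),Z\rangle\big].\tag{20}$$

Let $\bar x$ minimize $\bar f$ over $\mathcal D$. The points $v+Z$ and $\bar x-Z$ lie in $\mathcal D^+$, and their midpoint lies in $\mathcal D$. By convexity and smoothness,
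$$2\min F\le F(v+Z)+F(\bar x-Z)\le F(v)+F(\bar x)+\langle\nabla F(v)-\nabla F(\bar x),Z\rangle+L\|Z\|^2.$$
Insert this in (20). Since $\mathbb E_tF(\bar x)=\min\bar f$ and $\mathbb E_t\langle\nabla\bar f(\bar x),Z\rangle=0$, we obtain
$$\min\bar f-\mathbb E_tf_t(u_t)\le2\,\mathbb E_t[\min\bar f-\min F]+2h\sqrt d\;\mathbb E_t\|\nabla\Delta(\bar x)\|+4Ldh^2.\tag{21}$$

Let $\pi_0$ be given by Lemma 8, and let $\pi_1$ be the law of a probe point at $\bar x$ with radius $r$. Choose $\pi=(1-\gamma)\pi_0+\gamma\pi_1$. By (3),
$$\int\bar f\,d\pi\le\min\bar f+(1+LR)\epsilon.$$

It remains to bound the three terms on the right of (21). Lemma 8 bounds the first, because $\pi\ge\pi_0/2$. The third is at most $4Ld\epsilon$. For the second, apply Lemma 3 to $F$ and to $\bar f$:
$$h\|\nabla\Delta(\bar x)\|\le2B\epsilon+B\int r^{k-1}|\Delta|\,d\pi_1\le3B\epsilon+\frac{B\gamma}\epsilon\int\Delta^2d\pi_1.$$
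The last step uses $r^{k-1}|\Delta|\le\epsilon+r^{2k-2}\Delta^2/(4\epsilon)$. Since $\pi\ge\gamma\pi_1$, this proves (19).

In each remaining case we show that
$$\mathbb E_tf_t(u_t)\ge\mathbb E_t\min F-\tilde O(\epsilon).\tag{22}$$
Lemma 8 then gives (19) with $\pi=\pi_0$.

**Case 1, $k=1$.** Here $h=\epsilon$. With $\xi$ and $v$ as above, $\|v-u_t\|\le2\epsilon\sqrt d$ and $\mathbb E_tf_t(v)=\mathbb E_tF(v)$. Lipschitz continuity gives (22).

**Case 2.** Take $\xi=y_{1:n}$, and note that $y_t\in\mathcal D^+=\mathcal Q$. Unbiasedness and smoothness give
$$\mathbb E_tF(y_t)=\mathbb E_tf_t(y_t)\le\mathbb E_tf_t(u_t)+Ldh^2/2,$$
which implies (22).

**Case 3.** We round in different coordinates. We need a box $Q$ with integer corners, a Lipschitz map $\iota:\mathcal D\to Q$, and a map $\Xi$ that is $C^2$ on a neighborhood $O$ of $\iota(\mathcal D)$. They must satisfy $\Xi(O\cap Q)\subseteq\mathcal D$ and $\Xi(\iota(u))=u$.

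- For a polytope with vertices $v_1,\dots,v_m$, take $Q=[0,1]^m$. Let $\iota$ give the barycentric coordinates in a fixed triangulation on these vertices, and let $\Xi(p)=\sum_ip_iv_i/\sum_ip_i$.
- For a body with a $C^2$ boundary, the gauge $\|\cdot\|_{\mathcal D}$ is $C^2$ away from 0. Choose a smooth nondecreasing $\beta$ with $\beta(s)\ge s$ everywhere, $\beta=\frac12$ on $[0,\frac14]$, and $\beta(s)=s$ for $s\ge\frac34$. Put $N(x)=\beta(\|x\|_{\mathcal D})$. Take $Q=[0,1]\times[-\lceil R\rceil,\lceil R\rceil]^d$, $\iota(u)=(N(u),u)$ and $\Xi(s,x)=sx/N(x)$.

Let $\xi=y_{1:n}$ be the rounding of $\iota(u_1),\dots,\iota(u_n)$. The proof of Lemma 9 gives entropy $\tilde O(1+C_n/h)$, since $\iota$ is Lipschitz. As $1/h$ is an integer, $y_t\in Q$.

We may assume that $h$ is below a constant depending on $\mathcal D$, since (18) is otherwise trivial. The segment from $\iota(u_t)$ to $y_t$ then lies in a fixed compact subset of $O\cap Q$. Along this segment, the gradient of $f_t\circ\Xi$ is Lipschitz with a uniform constant. Unbiasedness gives
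$$\mathbb E_tF(\Xi(y_t))=\mathbb E_tf_t(\Xi(y_t))\le\mathbb E_tf_t(u_t)+\tilde O(h^2).$$
Since $\Xi(y_t)\in\mathcal D$ and $h^2\le\epsilon$, this proves (22) and completes the proof. ∎
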